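# Model-Induced Regularization in Variational Bayesian Deep Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fully observed matrix is modeled as a product of two factors, *variational Bayesian* (VB) learning applies *positive-part James-Stein* shrinkage to its singular values, even if the priors are flat. We ask what becomes of this *model-induced regularization* when the same matrix is written as a product of $D\ge3$ factors. We first prove that, for all depths and widths, the best posterior with independent factors can be taken to have independent entries. We then obtain two global solutions. For an $L\times M$ matrix and inner width $H\le L\le M$, the flat-prior limit is an explicit discontinuous thresholding rule with James-Stein constant $L+M+(D-3)H$. For $D=3$ it is *exactly* the empirical VB estimator of the two-factor model, although no hyperparameter is learned. Empirical VB itself, at any depth and with any widths, reduces to one strictly convex problem for each rank. Unlike in the two-factor case, its singular components compete with each other. We also determine the small-noise asymptotics of the VB free energy for all widths.

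**Keywords:** deep matrix factorization, variational Bayes, empirical Bayes, model-induced regularization, geodesic convexity

## 1. Introduction

*Matrix factorization* (MF) estimates a low-rank matrix by writing it as $U=BA^\top$. The same matrices can be written as $BWA^\top$, or as longer products, as is done in deep linear networks. The extra factors do not affect maximum likelihood estimation. This paper studies how they affect *variational Bayesian* (VB) estimation.

### 1.1 VB Solutions for Two Factors

Lim and Teh (2007) and Raiko et al. (2007) applied VB to MF. Building on the asymptotic analysis of Nakajima and Watanabe (2007), Nakajima and Sugiyama (2011) bounded the VB estimator of a fully observed $L\times M$ matrix, $L\le M$, with noise variance $\sigma^2$. They showed that, as the priors become flat, an observed singular value $\gamma_h$ is replaced by

$$\max\{0,\ \gamma_h-M\sigma^2/\gamma_h\}. \tag{1}$$

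They named this effect *model-induced regularization*. They also showed that *empirical VB* (EVB), which learns the prior variances, shrinks more strongly.

Nakajima et al. (2013) found the global VB and EVB solutions in analytic form, and proved that column-wise independence of the posterior costs nothing. Nakajima et al. (2015) simplified the EVB threshold and gave conditions for rank recovery. All these results concern two factors.

### 1.2 Deep Factorization and Non-identifiability

For deeper models, Ziyin et al. (2022) and Chen et al. (2025) analyzed point estimation with weight decay. Aoyagi (2024) and Lehalleur and Rimányi (2024) determined the leading term of the exact Bayes free energy, and Tian (2026) studied its constant term for a zero target. On the variational side, Farquhar et al. (2020) argued that depth makes mean-field posteriors less restrictive, while Coker et al. (2022) showed that they can ignore the data at infinite width. To our knowledge, no global VB solution is known for three or more matrix factors of finite size.

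The rule (1) is attributed to the non-identifiability of the factorization. Each extra factor adds non-identifiability without adding any representable matrix. It is therefore natural to ask whether (1) survives, and if not, what replaces it. The difficulty is that posterior fluctuations of an inner factor mix the singular components, so the free energy no longer splits into one problem per component.

### 1.3 Our Contribution

We answer this question with the following results.

- Correlations within a factor never lower the optimal free energy (Theorem 1). For homogeneous or learned priors, this extends the independence theorem of Nakajima et al. (2013) to every depth.
- With three or more factors, VB discards every singular value up to $(\sqrt L+\sqrt M)\sigma$, whatever the prior variance (Theorem 2).
- The flat-prior limit has an analytic form (Theorem 3). For three factors it coincides with two-factor EVB (Corollary 1).
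- The global EVB solution is found by comparing at most one explicit candidate of each rank (Theorem 4).
- The leading coefficient of the VB free energy is the value of a minimum cut (Theorem 5).

Theorem 1 rests on geodesic convexity over positive definite matrices. That idea goes back to Kempf and Ness (1979), and Wiesel (2012) used it for Kronecker-structured covariances.

We assume full observation and Gaussian noise of known variance. Theorem 3 and Corollary 1 require a common inner width $H\le L$. The other theorems allow arbitrary widths.

### 1.4 Organization

Section 2 introduces the model, Section 3 states the results, and Section 4 gives small examples. Section 5 concludes. All proofs are in the appendices.

## 2. Variational Bayesian Approaches to Deep Matrix Factorization

This section defines the model and the two estimators.

### 2.1 Formulation

We observe $V=U+\mathcal E\in\mathbb R^{L\times M}$, where $L\le M$ and the entries of $\mathcal E$ are independent $\mathcal N(0,\sigma^2)$. A singular value decomposition (SVD) of $V$ is written as

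$$V=\sum_{h=1}^L\gamma_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top,\qquad \gamma_1\ge\dots\ge\gamma_L\ge0 .$$

Fix a depth $D\ge2$ and widths $n_0=M,n_1,\dots,n_{D-1},n_D=L$, and let $H=\min_i n_i$. The model is

$$U=W_DC_{D-1}W_{D-1}\cdots C_1W_1,\qquad W_i\in\mathbb R^{n_i\times n_{i-1}}. \tag{2}$$

The factors are a priori independent, and the prior $\phi_i$ of $W_i$ has independent standard Gaussian entries. We call $W_2,\dots,W_{D-1}$ the *inner* factors.

The hyperparameters are the *gains* $C_i=\mathrm{diag}(c_{i,1},\dots,c_{i,n_i})\ge0$. After rescaling rows and columns, this amounts to giving each hidden unit one prior scale for its incoming weights and one for its outgoing weights. For $D=2$, it is the model of Nakajima and Sugiyama (2011) with $c_{1,h}=c_{a_h}c_{b_h}$.

### 2.2 VB and Its Empirical Variant

A trial distribution is any product $r=\prod_{i=1}^Dr_i(W_i)$. No form is imposed on the $r_i$. Up to an additive constant, twice the VB free energy is

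$$F(r,C)=\frac1{\sigma^2}\big\langle\|V-U\|^2\big\rangle_r+2\sum_{i=1}^D\mathrm{KL}(r_i\,\|\,\phi_i), \tag{3}$$

where $\langle\cdot\rangle_r$ is expectation and $\|\cdot\|$ is the Frobenius norm. Put $\widehat U=\langle U\rangle_r$.

A *VB solution* is $\widehat U$ at a global minimizer over $r$, with all $C_i=cI$ for a fixed $c>0$. The *flat-prior limit* is $c\to\infty$. An *EVB solution* is $\widehat U$ at a global minimizer over both $r$ and $C$.

## 3. Analysis of Deep VB Methods

We first determine the form of the global solution, and then its singular values.

### 3.1 Form of the Global Solution

We call $(r,C)$ *diagonal of rank $K$* if the following conditions hold.

1. All entries of all factors are independent Gaussians. Their variances are constant along each row of $W_1$ and along each column of $W_D$.
2. There are orthonormal families $\{\boldsymbol a_h\}$, $\{\boldsymbol b_h\}$ and numbers $\mu_{i,h}>0$ such that, for $1<i<D$,
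$$\langle W_1\rangle=\sum_{h\le K}\mu_{1,h}\boldsymbol e_h\boldsymbol a_h^\top,\qquad\langle W_i\rangle=\sum_{h\le K}\mu_{i,h}\boldsymbol e_h\boldsymbol e_h^\top,\qquad\langle W_D\rangle=\sum_{h\le K}\mu_{D,h}\boldsymbol b_h\boldsymbol e_h^\top .$$
3. The gains satisfy $c_{i,h}>0$ for $h\le K$.

Here $\boldsymbol e_h$ is a standard basis vector. The following theorem is proved in Appendix A.

**Theorem 1** *For every $(r,C)$ with finite $F$, there is a diagonal $(r',C')$ with the same $\widehat U$ and $F(r',C')\le F(r,C)$. If all $C_i=cI$, one can take $C'=C$.*

*VB and EVB solutions exist. For some SVD of $V$, each solution has the form*

$$\widehat U=\sum_{h=1}^H\widehat\gamma_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top,\qquad\widehat\gamma_1\ge\dots\ge\widehat\gamma_H\ge0 .$$

Thus, in this model, the entry-wise mean-field family reaches the same optimum as full covariances or non-Gaussian distributions within each factor.

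### 3.2 VB with Arbitrary Prior Variance

For $\gamma_h\ge(\sqrt L+\sqrt M)\sigma$, let

$$\gamma_h^\pm=\frac{\gamma_h^2-(L+M)\sigma^2\pm\sqrt{\big(\gamma_h^2-(L+M)\sigma^2\big)^2-4LM\sigma^4}}{2\gamma_h}. \tag{4}$$

The next bounds do not involve the prior (see Appendix B).

**Theorem 2** *Let $D\ge3$, with arbitrary widths and any $c>0$. If a VB solution has $\widehat\gamma_h>0$, then*

$$\gamma_h>(\sqrt L+\sqrt M)\sigma\qquad\text{and}\qquad 0<\gamma_h^-<\widehat\gamma_h<\gamma_h^+ .$$

The value $(\sqrt L+\sqrt M)\sigma$ is the upper edge of the spectrum of a large noise matrix. The two-factor rule (1) has the lower threshold $\sqrt M\sigma$, and so can keep noise components below that edge. The bound $\widehat\gamma_h>\gamma_h^-$ shows that, for $D\ge3$, a component can enter the solution only by a jump.

### 3.3 VB with Flat Priors

For $D\ge 3$ and $\tau>0$, define

$$p(\tau)=\tau\Big(1+\frac L\tau\Big)\Big(1+\frac M\tau\Big)\Big(1+\frac H\tau\Big)^{D-3}, \tag{5}$$

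$$\Delta(\tau)=-\tau+L\log\Big(1+\frac\tau L\Big)+M\log\Big(1+\frac\tau M\Big)+(D-3)H\log\Big(1+\frac\tau H\Big). \tag{6}$$

The function $\Delta$ is strictly concave, with $\Delta(0)=0$, $\Delta'(0)=D-2>0$ and $\Delta(\infty)=-\infty$. It therefore has a unique positive zero $\widetilde\tau$. Put $\widetilde\gamma=\sigma\sqrt{p(\widetilde\tau)}$. The counterpart of (1) is as follows (see Appendix C).

**Theorem 3** *Let $D\ge3$ and $n_1=\dots=n_{D-1}=H\le L$. For any choice of VB solutions,*

$$\lim_{c\to\infty}\widehat\gamma_h=\begin{cases}\sigma^2\tau_h/\gamma_h&\text{if }\gamma_h>\widetilde\gamma,\\0&\text{if }\gamma_h<\widetilde\gamma,\end{cases}\qquad h=1,\dots,H,$$

*where $\tau_h$ is the unique solution of $p(\tau_h)=\gamma_h^2/\sigma^2$ in $[\widetilde\tau,\infty)$. If $\gamma_h=\widetilde\gamma$, these two values are the only possible limit points.*

Expanding (5) for large $\gamma_h$ gives

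$$\lim_{c\to\infty}\widehat\gamma_h=\gamma_h-\frac{\big(L+M+(D-3)H\big)\sigma^2}{\gamma_h}+O(\gamma_h^{-3}). \tag{7}$$

The third factor raises the James-Stein constant from $M$ to $L+M$, and each further factor adds $H$. For $D\ge4$, even unused hidden units strengthen the shrinkage of the retained components.

For $D=3$, the width disappears from (5) and (6), which gives the following identity (see Appendix D).

**Corollary 1** *For $D=3$ and $\gamma_h\ne\widetilde\gamma$, the limit in Theorem 3 equals the $h$-th singular value of the EVB solution of the two-factor model of width $H$. Both are $\gamma_h^+$ above $\widetilde\gamma$ and zero below it.*

Pruning by automatic relevance determination is therefore itself a form of model-induced regularization. One redundant factor reproduces both its shrinkage and its threshold.

### 3.4 EVB

Let $D\ge3$, with arbitrary widths. For $1\le K\le H$, let $\underline\tau_K$ be the unique solution in $(K,\infty)$ of

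$$\frac L{\tau+L}+\frac M{\tau+M}+\frac{(D-2)K}{\tau-K}=1. \tag{8}$$

A *candidate of rank $K$* is a pair $\boldsymbol\tau\in(\underline\tau_K,\infty)^K$, $\boldsymbol x\in(0,\infty)^K$ such that, for $h\le K$,

$$\tau_h=(1+x_h^2)\sum_{k=1}^K\frac{x_hx_k}{1+x_hx_k}, \tag{9}$$

$$\frac{\gamma_h^2}{\sigma^2}=\tau_h\Big(1+\frac L{\tau_h}\Big)\Big(1+\frac M{\tau_h}\Big)\Big(1+\frac1{x_h^2}\Big)^{D-2}. \tag{10}$$

Its *value* is

$$\Delta_K=\sum_{h\le K}\Big[-\tau_h+L\log\Big(1+\frac{\tau_h}L\Big)+M\log\Big(1+\frac{\tau_h}M\Big)\Big]+(D-2)\sum_{h,k\le K}\log(1+x_hx_k). \tag{11}$$

There is also one candidate of rank zero, with $\Delta_0=0$. The last sum in (11) has the form of the log-partition function of the $\beta$-model of random graphs (Chatterjee et al., 2011). The following theorem is proved in Appendix D.

**Theorem 4** *There is at most one candidate of each rank $K\ge1$. It exists exactly when $\gamma_K>0$ and the function $J_K$ in (21), which is strictly convex on $(\underline\tau_K,\infty)^K$, has a minimizer on that set. In that case $\boldsymbol\tau$ is the minimizer.*

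*The minimum of $F$ over $(r,C)$ is $\|V\|^2/\sigma^2$ plus the least value of a candidate. The EVB solutions are given by the candidates of least value, through*

$$\widehat\gamma_h=\sigma^2\tau_h/\gamma_h\quad(h\le K),\qquad\widehat\gamma_h=0\quad(h>K).$$

The hidden widths matter only through the constraint $K\le H$. If the $K$ retained singular values tend to infinity, then (9) gives $\tau_h/x_h^2\to K$, and (10) gives

$$\gamma_h(\gamma_h-\widehat\gamma_h)\to\big(L+M+(D-2)K\big)\sigma^2 . \tag{12}$$

Each retained component thus increases the shrinkage of all the others. In particular, deep EVB does not act on each singular value separately.

### 3.5 Free Energy at Small Noise

Theorem 1 also determines the complexity that VB assigns to a model of arbitrary widths (see Appendix E).

**Theorem 5** *Fix $D\ge2$, $c>0$, a matrix $U_0$ of rank $K\le H$, and a matrix $\mathcal E_0$. Let $V=U_0+\sigma\mathcal E_0$. As $\sigma\to0$, the VB minimum satisfies*

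$$\min_rF=\Lambda(K)\log\frac1{\sigma^2}+O(1),\qquad\Lambda(K)=\min_{1\le i\le D}\Big\{n_{i-1}n_i+K\sum_{j\notin\{i-1,i\}}n_j\Big\},$$

*where $j$ ranges over $0,\dots,D$.*

For $D=2$, this recovers the coefficient $n_1L+KM$ of Nakajima and Watanabe (2007). In the setting of Theorem 3, $\Lambda(K)-\Lambda(K-1)$ is the James-Stein constant in (7).

The corresponding coefficient for exact Bayes is the codimension of the set of factorizations of $U_0$ (Aoyagi, 2024; Lehalleur and Rimányi, 2024), which is at most $LM$. For $K\ge1$, the VB coefficient instead grows without bound with the depth.

## 4. Illustration of Influence of Depth

We set $\sigma=1$ in both examples.

### 4.1 Flat Priors

Let $L=M=H=1$. Equation (1) and Theorem 3 give the following values.

| $D$ | Threshold | $\widehat U$ at $V=3$ | $\widehat U$ at $V=4$ |
|---|---|---|---|
| 2 | 1.00 | 2.67 | 3.75 |
| 3 | 2.22 | 2.28 | 3.48 |
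| 4 | 3.04 | 0 | 3.19 |
| 5 | 3.75 | 0 | 2.86 |

As Corollary 1 requires, 2.22 and 2.28 are the numbers that Nakajima and Sugiyama (2011, Section 4.3) obtained for two-factor EVB.

### 4.2 EVB

Let $L=M=H=2$ and $V=\gamma I$. Two-factor EVB keeps both components above $\gamma\approx3.13$, and neither below it.

Now let $D=3$. A candidate of rank one has $x_1^2=\tau_1$, and one with negative value exists above $\gamma\approx3.89$. By uniqueness, a candidate of rank two is symmetric, so $x_h^2=\tau_h/2$. Its value is negative only above $\gamma\approx4.31$.

Hence, for $V=4I$, every EVB solution has rank one, with $\widehat\gamma_1\approx2.54$. One of two equal singular values is kept and the other is discarded.

## 5. Conclusion

Model-induced regularization depends on the number of factors, and not only on the set of matrices they represent. Under flat priors, two factors give positive-part James-Stein shrinkage, three give the two-factor EVB estimator, and more give the stronger rule of Theorem 3. When the priors are learned, depth couples the singular components, but the global solution is still obtained from finitely many convex problems.

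For finite $c$, we have given the form of the solution and bounds on it, but no closed formula. The flat-prior limit for unequal inner widths, or inner widths above $L$, also remains open. So does the case of missing entries.

## Appendix A. Proof of Theorem 1

Except in Appendix E, we take $\sigma=1$, by dividing $V$ by $\sigma$ and each gain by $\sigma^{1/(D-1)}$.

The function $F$ depends on $r_i$ only through its first two moments and its entropy. We may therefore replace each $r_i$ by the Gaussian with the same moments.

We may also assume that all gains are positive. Indeed, deleting the units with zero gain leaves $U$ unchanged and does not increase the KL terms. They can be restored at the end, with zero gain and with their entries distributed as the prior. If a whole layer has zero gain, then $U=0$ and $r'=\prod_i\phi_i$ suffices.

**Step 1: Coordinates.** We split off the part of the means that reaches the output, as is standard for quiver representations (see Lehalleur and Rimányi, 2024). Put $C_D=I$ and $N_i=C_i\langle W_i\rangle$, and write the SVD

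$$\widehat U=N_D\cdots N_1=\sum_{h\le K}\widehat\gamma_h\boldsymbol b_h\boldsymbol a_h^\top,\qquad\widehat\gamma_h>0.$$

The space $\mathbb R^{n_i}$ is the direct sum of the span of the $K$ independent vectors $N_i\cdots N_1\boldsymbol a_h$ and the common kernel of the $K$ functionals $\boldsymbol b_h^\top N_D\cdots N_{i+1}$. Each $N_i$ respects these decompositions.

Let the columns of $G_i$ be those $K$ vectors, followed by a basis of the kernel. For $i=0$ and $i=D$, normalize the vectors and choose the basis so that $G_i$ is orthogonal. Define

$$Z_i=G_i^{-1}C_iW_iG_{i-1},\qquad X_i=G_i^\top C_i^{-2}G_i,\qquad Y_i=(G_i^\top G_i)^{-1}.$$

Then $U=G_DZ_D\cdots Z_1G_0^\top$, $X_D=I$ and $Y_0=I$. Also $\langle Z_i\rangle=P_i\oplus N_i'$, where $P_i$ is a positive diagonal $K\times K$ matrix and $N_D'\cdots N_1'=0$.

Let $\Sigma_i$ be the covariance of the entries of $Z_i$. We have $F=\|V\|^2-2\,\mathrm{tr}(V^\top\widehat U)+\Psi$, where

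$$\begin{aligned}\Psi=\big\langle\|Z_D\cdots Z_1\|^2\big\rangle+\sum_{i=1}^D\Big[&\big\langle\mathrm{tr}(X_iZ_iY_{i-1}Z_i^\top)\big\rangle-\log\det\Sigma_i\\&-n_{i-1}\log\det X_i-n_i\log\det Y_{i-1}-n_{i-1}n_i\Big].\end{aligned} \tag{13}$$

If all $C_i=cI$ for $0<i<D$, then

$$Y_i=c^{-2}X_i^{-1}\qquad(0<i<D). \tag{14}$$

A *sign change* is a tuple $(T_0,\dots,T_D)$ of diagonal $\pm1$ matrices. It acts by $Z_i\mapsto T_iZ_iT_{i-1}$, $X_i\mapsto T_iX_iT_i$ and $Y_i\mapsto T_iY_iT_i$, and it preserves $\Psi$. We use the following lemma, proved in Appendix F.1.

**Lemma 6** *Suppose that each sign change in a given family fixes all the means $\langle Z_i\rangle$. Then $\theta=(\Sigma_i,X_i,Y_i)_i$ can be replaced by a tuple invariant under the whole family, without increasing $\Psi$. The conditions $X_D=I$, $Y_0=I$, and (14) when it holds, are preserved.*

**Step 2: Removing $N_i'$.** For $h\le K$, flipping coordinate $h$ in all layers at once fixes the means. Apply Lemma 6 to these $K$ sign changes. Afterwards $X_i$, $Y_i$ and

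$$Q_i=\big\langle(Z_i\cdots Z_1)(Z_i\cdots Z_1)^\top\big\rangle=\langle Z_iQ_{i-1}Z_i^\top\rangle,\qquad Q_0=I,$$

commute with $I_K\oplus(-I)$.

Replace $Z_i$ by $(I_K\oplus\varepsilon_iI)Z_i$, where the $\varepsilon_i$ are independent fair signs. By induction all $Q_i$ are unchanged, and hence so is the first term of (13), which is $\mathrm{tr}\,Q_D$. The other trace terms and $\widehat U$ are also unchanged. The entropy does not decrease, by concavity. Passing to Gaussians again, we obtain $\langle Z_i\rangle=P_i\oplus0$ without increasing $\Psi$.

**Step 3: Removing correlations.** Flipping a single coordinate $j>K$ in a single layer now also fixes the means. Apply Lemma 6 to these sign changes together with those of Step 2. All $X_i$, $Y_i$ and $Q_i$ become diagonal, and

$$(Q_i)_{jj}=\sum_k\big\langle(Z_i)_{jk}^2\big\rangle(Q_{i-1})_{kk}.$$

Replace each $\Sigma_i$ by its diagonal. Since each column of $\langle Z_i\rangle$ has at most one nonzero entry, the $Q_i$ stay diagonal and are unchanged. The trace terms in (13) are unchanged, and $\det\Sigma_i$ does not decrease, by Hadamard's inequality.

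Next, average the variances along each row of $Z_1$ and each column of $Z_D$. This again preserves the trace terms and does not decrease the determinants.

Finally, set $W_i'=X_i^{1/2}Z_iY_{i-1}^{1/2}$ and $C_i'=(X_iY_i)^{-1/2}$. Multiply $W_1'$ by $G_0^\top$ on the right and $W_D'$ by $G_D$ on the left. This is the required diagonal pair. Under (14), $C_i'=cI$.

**Step 4: Alignment and existence.** Rotating $W_1$ on the right and $W_D$ on the left changes $F$ only through $\mathrm{tr}(V^\top\widehat U)$. Von Neumann's trace inequality and its equality case therefore give the stated form of every solution. They also allow us to minimize over *aligned* diagonal pairs, meaning those with $\boldsymbol a_h=\boldsymbol\omega_{a_h}$ and $\boldsymbol b_h=\boldsymbol\omega_{b_h}$.

For VB, $F$ is then a continuous function of finitely many nonnegative means and positive variances. The KL terms make its sublevel sets compact, so a minimizer exists. Existence for EVB is shown in Appendix D. ∎

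## Appendix B. Proof of Theorem 2

We first express $F$ for an aligned diagonal pair of rank $K$. Put $\mu_{i,j}=0$ for $j>K$. Let $\alpha_j$ be the expected squared norm of row $j$ of $W_1$, and $\beta_j$ that of column $j$ of $W_D$. Let $v_{i,jk}$ be the variance of $(W_i)_{jk}$. Define

$$q_{1,j}=c_{1,j}^2\alpha_j,\qquad q_{i,j}=c_{i,j}^2\Big(\mu_{i,j}^2q_{i-1,j}+\sum_kv_{i,jk}q_{i-1,k}\Big)\quad(1<i<D), \tag{15}$$

and $S_j=\beta_jq_{D-1,j}$. Then $\langle\|U\|^2\rangle=\sum_jS_j$.

For $h\le K$, define the *signal fractions*

$$\rho_{1,h}=\frac{\mu_{1,h}^2}{\alpha_h},\qquad\rho_{i,h}=\frac{c_{i,h}^2\mu_{i,h}^2q_{i-1,h}}{q_{i,h}}\quad(1<i<D),\qquad\rho_{D,h}=\frac{\mu_{D,h}^2}{\beta_h}.$$

They lie in $(0,1)$. Put $\rho_{i,j}=0$ for $j>K$. Their product telescopes, and we obtain

$$\widehat\gamma_h^2=S_h\prod_i\rho_{i,h},\qquad F=\|V\|^2+\sum_jS_j-2\sum_h\gamma_h\widehat\gamma_h+\sum_{i=1}^D\kappa_i. \tag{16}$$

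Here $\kappa_i=2\,\mathrm{KL}(r_i\|\phi_i)$ is given by

$$\begin{aligned}\kappa_1&=\sum_j\Big[\alpha_j-M-M\log\frac{\alpha_j}M-M\log(1-\rho_{1,j})\Big],\\\kappa_i&=\sum_h\mu_{i,h}^2+\sum_{j,k}(v_{i,jk}-1-\log v_{i,jk})\qquad(1<i<D),\end{aligned} \tag{17}$$

and $\kappa_D$ is $\kappa_1$ with $(\alpha,M,\rho_1)$ replaced by $(\beta,L,\rho_D)$.

Now take a diagonal VB minimizer and $h\le K$, and put $\tau=\gamma_h\widehat\gamma_h$. Varying $\rho_{1,h}$ and $\rho_{D,h}$ with $\alpha_h$ and $\beta_h$ fixed gives

$$\rho_{1,h}=\frac{\tau}{\tau+M},\qquad\rho_{D,h}=\frac{\tau}{\tau+L}.$$

In particular $\tau>0$.

Since $D\ge3$, $W_2$ is an inner factor. By (15), $\sum_jS_j$ is a sum of nonnegative monomials in the $\alpha_j$, the $\beta_j$, and the inner variances and squared means. Each monomial has degree at most one in $\mu_{2,h}^2$. One of those containing $\mu_{2,h}^2$ is

$$c^{2(D-1)}\alpha_h\beta_h\prod_{1<i<D}\mu_{i,h}^2=\frac{\widehat\gamma_h^2}{\rho_{1,h}\rho_{D,h}}.$$

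Stationarity with respect to $\log\mu_{2,h}^2$ therefore gives

$$\tau\ge\mu_{2,h}^2+\frac{\widehat\gamma_h^2}{\rho_{1,h}\rho_{D,h}}>\frac{(\tau+L)(\tau+M)}{\gamma_h^2}.$$

Thus $\tau^2-(\gamma_h^2-L-M)\tau+LM<0$. As $\tau>0$, this forces $\gamma_h>\sqrt L+\sqrt M$ and $\gamma_h^-<\tau/\gamma_h<\gamma_h^+$. ∎

## Appendix C. Proof of Theorem 3

For an inner factor, (15) gives $\sum_kv_{i,jk}q_{i-1,k}=(1-\rho_{i,j})q_{i,j}/c^2$. By the arithmetic-geometric mean inequality,

$$-\sum_{j,k}\log v_{i,jk}\ge H\sum_{j=1}^H\Big[\log\frac{Hc^2q_{i-1,j}}{q_{i,j}}-\log(1-\rho_{i,j})\Big]. \tag{18}$$

Equality holds when $v_{i,jk}=(1-\rho_{i,j})q_{i,j}/(Hc^2q_{i-1,k})$.

Sum (18) over the inner factors. The ratios telescope to $q_{1,j}/q_{D-1,j}=c^2\alpha_j\beta_j/S_j$. With $R=\sum_{1<i<D}\langle\|W_i\|^2\rangle\ge0$, Equations (16) and (17) yield

$$F\ge A(c)+R+\sum_{h=1}^H\Big\{\big[\alpha_h-(M-H)\log\alpha_h\big]+\big[\beta_h-(L-H)\log\beta_h\big]+\psi_h(S_h,\rho_{\cdot,h})\Big\}. \tag{19}$$

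Here $A(c)$ does not depend on $r$, and

$$\psi_h(S,\rho)=S-H\log S-2\gamma_h\sqrt{S\textstyle\prod_i\rho_i}-\sum_{i=1}^Dm_i\log(1-\rho_i),$$

with $(m_1,\dots,m_D)=(M,H,\dots,H,L)$. The two square brackets in (19) are bounded below because $H\le L\le M$. The function $\psi_h$ has compact sublevel sets in $(0,\infty)\times[0,1)^D$.

The bound is asymptotically attained. Fix any values of $(\alpha_h,\beta_h,S_h,\rho_{\cdot,h})$ for $h\le H$, and set

$$q_{i,h}=c^2\lambda_hq_{i-1,h},\qquad\mu_{i,h}^2=\rho_{i,h}\lambda_h\quad(1<i<D),\qquad\lambda_h^{D-2}=\frac{S_h}{c^{2(D-1)}\alpha_h\beta_h}.$$

Choose the variances that give equality in (18), and hence in (19). The ratios $q_{i,j}/q_{i,k}$ do not depend on $c$, and $\lambda_h\to0$. Therefore $R\to0$.

It follows that $\min F-A(c)$ converges to the sum of the infima of the terms in braces. Along any sequence of diagonal minimizers with $c\to\infty$, each $\psi_h$ thus tends to its minimum. By compactness, every limit point of $\widehat\gamma_h$ equals $\sqrt{S\prod_i\rho_i}$ at some minimizer of $\psi_h$.

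It remains to minimize $\psi_h$. If some $\rho_i=0$, the best choice is $\rho=0$ and $S=H$, with value $H-H\log H$. Otherwise, put $\tau=\gamma_h\sqrt{S\prod_i\rho_i}$. The stationarity conditions are

$$S=\tau+H,\qquad\rho_i=\frac\tau{\tau+m_i}.$$

Substituting these into the definition of $\tau$ shows that interior stationary points correspond to positive roots of $p(\tau)=\gamma_h^2$. Their values are $H-H\log H+\Delta(\tau)$.

A root improves on $\rho=0$ exactly when $\tau>\widetilde\tau$. Direct differentiation gives $\tau p'(\tau)/p(\tau)=-\Delta'(\tau)$, which is positive on $[\widetilde\tau,\infty)$. Hence such a root exists exactly when $\gamma_h^2>p(\widetilde\tau)$, and it is then unique. If $\gamma_h^2=p(\widetilde\tau)$, the root $\widetilde\tau$ ties with $\rho=0$. ∎

## Appendix D. Proof of Theorem 4 and Corollary 1

Let $D\ge2$ for now. Consider an aligned diagonal pair of rank $K$, and put $x_{i,h}=\sqrt{\rho_{i,h}/(1-\rho_{i,h})}$. The next lemma is proved in Appendix F.2.

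**Lemma 7** *Each inner factor satisfies $\kappa_i\ge\sum_{h,k\le K}\log(1+x_{i,h}x_{i,k})$.*

By (16), $S_h-2\gamma_h\widehat\gamma_h\ge-\gamma_h^2\prod_i\rho_{i,h}$, and equality implies $\widehat\gamma_h=\gamma_h\prod_i\rho_{i,h}$. Together with (17) and Lemma 7, this gives $F\ge\|V\|^2+\Phi(\rho)$, where

$$\begin{aligned}\Phi(\rho)={}&-\sum_h\Big[\gamma_h^2\prod_i\rho_{i,h}+M\log(1-\rho_{1,h})+L\log(1-\rho_{D,h})\Big]\\&+\sum_{1<i<D}\sum_{h,k}\log(1+x_{i,h}x_{i,k}).\end{aligned} \tag{20}$$

The function $\Phi$ has compact sublevel sets in $[0,1)^{D\times H}$, so it has a minimizer. At a minimizer, each column with $\gamma_h\prod_i\rho_{i,h}=0$ vanishes entirely. By rearrangement, the other columns can be taken to be the first $K$.

The bound is attained for every $\rho$ of this shape, by the following construction.

- Take all $\alpha_j=M$ and $\beta_j=L$, and give zero gain to the units $j>K$.
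- In each inner factor, take $v_{i,hk}=(1+x_{i,h}x_{i,k})^{-1}$ for $h,k\le K$, and variance one elsewhere. Take $\mu_{i,h}^2=\sum_{k\le K}(1-v_{i,hk})$.
- Choose the remaining gains successively, so that $q_{i-1,h}=x_{i,h}$ for $1<i<D$ and $S_h=\gamma_h^2\prod_i\rho_{i,h}$.

Substitution into (15)–(17) gives the prescribed signal fractions and $F=\|V\|^2+\Phi(\rho)$. Hence EVB solutions exist, and their singular values are exactly $\widehat\gamma_h=\gamma_h\prod_i\rho_{i,h}$ at the minimizers of $\Phi$.

For $D=2$, (20) separates over $h$. Its interior stationary points satisfy $\rho_{1,h}=\tau/(\tau+M)$ and $\rho_{2,h}=\tau/(\tau+L)$, where $\tau=\gamma_h^2\rho_{1,h}\rho_{2,h}$. They therefore satisfy $p(\tau)=\gamma_h^2$ and have value $\Delta(\tau)$, with $p$ and $\Delta$ given by (5) and (6) for three factors. Comparison with the end of Appendix C proves Corollary 1.

Now let $D\ge3$. For $z>0$, we have $-z=\min_{\tau>0}\{\tau\log(\tau/z)-\tau\}$, attained at $\tau=z$. Apply this to $z=\gamma_h^2\prod_i\rho_{i,h}$ for each $h\le K$. For fixed $\boldsymbol\tau$, the minimization over $\rho$ then separates over the factors.

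The outer factors have the unique minimizers $\rho_{1,h}=\tau_h/(\tau_h+M)$ and $\rho_{D,h}=\tau_h/(\tau_h+L)$. Each inner factor minimizes

$$\Gamma(\boldsymbol\tau,\boldsymbol x)=\sum_{h\le K}\tau_h\log(1+x_h^{-2})+\sum_{h,k\le K}\log(1+x_hx_k).$$

This function is strictly convex and coercive in $\log\boldsymbol x$. Its unique minimizer is characterized by (9). What remains to be minimized is

$$J_K(\boldsymbol\tau)=\sum_{h\le K}\Big[\tau_h\log\frac{\sigma^2\tau_h}{\gamma_h^2}-\tau_h+e_L(\tau_h)+e_M(\tau_h)\Big]+(D-2)\min_{\boldsymbol x}\Gamma(\boldsymbol\tau,\boldsymbol x), \tag{21}$$

where $e_N(\tau)=\tau\log(1+N/\tau)+N\log(1+\tau/N)$, and $\sigma$ is displayed for use in Theorem 4. The equation $\nabla J_K=0$ is (10).

Consequently, a minimizer of $\Phi$ with $K$ nonzero columns yields a solution of (9) and (10) with $\tau_h=\gamma_h\widehat\gamma_h$. Conversely, any solution of (9) and (10) yields a $\rho$ with $\gamma_h^2\prod_i\rho_{i,h}=\tau_h$ and $\Phi(\rho)=\Delta_K$.

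The following two lemmas are proved in Appendices F.3 and F.4.

**Lemma 8** *$J_K$ is strictly convex on $(\underline\tau_K,\infty)^K$.*

**Lemma 9** *At a minimizer of $\Phi$ with $K\ge1$ nonzero columns, $\tau_h>\underline\tau_K$ for all $h\le K$.*

Lemma 8 gives the uniqueness and characterization of the candidates. Lemma 9 shows that every global minimizer is a candidate. The value of every candidate is attained by some pair $(r,C)$, so Theorem 4 follows. ∎

## Appendix E. Proof of Theorem 5

For a diagonal pair, use orthonormal bases extending $\{\boldsymbol a_h\}$ and $\{\boldsymbol b_h\}$. Regard entry $(j,k)$ of $W_i$ as an edge from node $(i-1,k)$ to node $(i,j)$. Expanding (15) gives

$$\langle\|V-U\|^2\rangle=\|V-\widehat U\|^2+c^{2(D-1)}\sum_\pi w(\pi). \tag{22}$$

Here $\pi$ is a path from level $0$ to level $D$, with each edge labeled by either its variance or its squared mean. At least one label must be a variance, and $w(\pi)$ is the product of the labels.

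**Upper bound.** Fix $i$, and choose means independent of $\sigma$ with $\widehat U=U_0$. Assign variance $\sigma^2$ to all entries of $W_i$, to the first $K$ rows of each earlier factor, and to the first $K$ columns of each later factor. Assign variance one elsewhere.

Every nonzero $w(\pi)$ contains a factor $\sigma^2$. This is clear if $\pi$ uses a variance in $W_i$. Otherwise it uses a mean there, and the variance edge nearest to $W_i$ lies in one of the specified rows or columns.

Thus (22) is $O(\sigma^2)$. Each entry of variance $\sigma^2$ contributes $\log\sigma^{-2}+O(1)$ to the second term of (3). Counting these entries and minimizing over $i$ gives $\min F\le\Lambda(K)\log\sigma^{-2}+O(1)$.

**Lower bound.** Take a diagonal minimizer. The upper bound gives $\widehat U\to U_0$, so $\widehat\gamma_1,\dots,\widehat\gamma_K$ stay bounded away from zero.

Call a node *terminal* if it lies at level $0$ or $D$, or has index at most $K$. A *link* is a directed path between two terminal nodes with no terminal node in between. We claim that there are $\Lambda(K)$ edge-disjoint links.

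To see this, attach all edges leaving terminals to a single source, and all edges entering terminals to a single sink. Consider a cut with $a_i$ nonterminal nodes of level $i$ on the source side, for $0<i<D$. With $a_0=n_0-K$ and $a_D=0$, its size is

$$\sum_{i=1}^D(K+a_{i-1})(n_i-a_i)=K\Big(\sum_{i=0}^Dn_i-K\Big)+\sum_{i=1}^Da_{i-1}(n_i-K-a_i).$$

The last sum is affine in each $a_i$, so it is minimized with every $a_i\in\{0,n_i-K\}$. Then some $i$ has $a_{i-1}=n_{i-1}-K$ and $a_i=0$, and the sum is at least $(n_{i-1}-K)(n_i-K)$. Every cut therefore has size at least $\Lambda(K)$. Menger's theorem proves the claim.

Label the edges of each of these links $\ell$ by their variances, with product $v_\ell$. Extend $\ell$ to levels $0$ and $D$ along mean edges, and let $u_\ell$ be the product of their squared means. This gives distinct terms $u_\ell v_\ell$ of (22).

Below, $b$ denotes constants independent of $\sigma$. Since the links are edge-disjoint and $zv-\log v\ge1+\log z$,

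$$\begin{aligned}F&\ge\sum_\ell\Big[\frac{c^{2(D-1)}u_\ell v_\ell}{\sigma^2}-\log v_\ell\Big]+\sum_{i,h}\mu_{i,h}^2-b\\&\ge\Lambda(K)\log\frac1{\sigma^2}+\sum_\ell\log u_\ell+\sum_{i,h}\mu_{i,h}^2-b .\end{aligned}$$

For $h\le K$, the lower bound on $\widehat\gamma_h$ gives

$$\log\mu_{i,h}^2\ge-b-\sum_{i'\ne i}\log(1+\mu_{i',h}^2).$$

Hence $\sum_\ell\log u_\ell+\sum_{i,h}\mu_{i,h}^2$ is bounded below, which completes the proof. ∎

## Appendix F. Proof of Lemmas

### F.1 Proof of Lemma 6

For positive definite matrices, the geometric mean is

$$A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}.$$

It satisfies $A\#B=B\#A\preceq(A+B)/2$ (Bhatia, 2007, Chapter 4). By its formula, it commutes with inversion, common scaling, orthogonal conjugation and Kronecker products. Also $\det(A\#B)=\sqrt{\det A\det B}$.

With the means fixed, (13) consists of constants, multiples of log-determinants, and terms of the form

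$$\mathrm{tr}\big(P\,(B_1\otimes\dots\otimes B_k)\big),\qquad P\succeq0,$$

where $P$ is fixed and $B_1,\dots,B_k$ are components of $\theta$. We check this for the two kinds of expectation in (13).

For the first, write $Z_i=\langle Z_i\rangle+\xi_i$ and expand the product. Each subset $I$ of the factors contributes a fixed linear map $\mathcal L_I$ applied to $\bigotimes_{i\in I}\mathrm{vec}\,\xi_i$. Different subsets give orthogonal contributions in $L^2$. The mean squared norm of each is $\mathrm{tr}(\mathcal L_I^\top\mathcal L_I\bigotimes_{i\in I}\Sigma_i)$.

For the second, let $\boldsymbol m$ be the row-wise vectorization of $\langle Z_i\rangle$. Then

$$\big\langle\mathrm{tr}(X_iZ_iY_{i-1}Z_i^\top)\big\rangle=\boldsymbol m^\top(X_i\otimes Y_{i-1})\boldsymbol m+\mathrm{vec}(I)^\top(X_i\otimes Y_{i-1}\otimes\Sigma_i)\,\mathrm{vec}(I).$$

It follows that $\Psi(\theta\#\theta')\le\frac12\big(\Psi(\theta)+\Psi(\theta')\big)$, where the mean is taken component by component.

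Let $T$ be a sign change that fixes the means. Since $T$ is an involution, $\theta\#T\theta$ is $T$-invariant, and $\Psi(\theta\#T\theta)\le\Psi(\theta)$. This operation preserves $X_D=I$, $Y_0=I$ and (14). Sign changes commute, so applying it to the members of the family in turn preserves each invariance already obtained. ∎

### F.2 Proof of Lemma 7

Drop the index $i$ and write $q_k=q_{i-1,k}$. The definition of the signal fraction gives $\mu_h^2q_h=x_h^2\sum_kv_{hk}q_k$. Discarding nonnegative terms in (17), we obtain

$$\kappa_i\ge\sum_{h,k\le K}\Big[v_{hk}\Big(1+x_h^2\frac{q_k}{q_h}\Big)-1-\log v_{hk}\Big]\ge\sum_{h,k\le K}\log\Big(1+x_h^2\frac{q_k}{q_h}\Big).$$

Pair the terms $(h,k)$ and $(k,h)$. The Cauchy-Schwarz inequality gives $(1+x_h^2t)(1+x_k^2/t)\ge(1+x_hx_k)^2$ for every $t>0$, which proves the lemma. ∎

### F.3 Proof of Lemma 8

Let $\boldsymbol u=\log\boldsymbol x$. The second sum in $\Gamma$ is convex in $\boldsymbol u$, so

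$$\Gamma_{uu}\succeq\mathrm{diag}\Big(\frac{4\tau_hx_h^2}{(1+x_h^2)^2}\Big),\qquad\Gamma_{\tau u}=\mathrm{diag}\Big(\frac{-2}{1+x_h^2}\Big),\qquad\Gamma_{\tau\tau}=0.$$

By the implicit function theorem, $\min_{\boldsymbol x}\Gamma$ is smooth in $\boldsymbol\tau$, with Hessian

$$-\Gamma_{\tau u}\Gamma_{uu}^{-1}\Gamma_{u\tau}\succeq-\mathrm{diag}\Big(\frac1{\tau_hx_h^2}\Big).$$

Equation (9) gives $\tau_h<K(1+x_h^2)$. Hence $x_h^{-2}<K/(\tau_h-K)$ when $\tau_h>K$. Since $e_N''(\tau)=-N/(\tau(\tau+N))$,

$$\nabla^2J_K\succeq\mathrm{diag}\Big(\frac1{\tau_h}\Big[1-\frac L{\tau_h+L}-\frac M{\tau_h+M}-\frac{(D-2)K}{\tau_h-K}\Big]\Big).$$

By (8), this is positive definite when all $\tau_h>\underline\tau_K$. ∎

### F.4 Proof of Lemma 9

Choose $h$ with the smallest $x_h$. By (9), $\tau=\tau_h$ is then the smallest of $\tau_1,\dots,\tau_K$.

Setting column $h$ of $\rho$ to zero cannot decrease $\Phi$. In each inner factor, this removes $2K-1\ge K$ terms of (20), each at least $\log(1+x_h^2)$. Therefore

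$$\tau\ge L\log\Big(1+\frac\tau L\Big)+M\log\Big(1+\frac\tau M\Big)+(D-2)K\log(1+x_h^2). \tag{23}$$

Put $u=\tau/K$, so that $1+x_h^2>u$ by (9). The function $N\log(1+\tau/N)$ increases with $N$, and $K\le L\le M$. Thus (23) implies $u\ge2\log(1+u)$, which forces $u>2$.

It also implies $u\ge2\log(1+u)+\log u$. The concave function $2\log(1+u)+\log u-u$ is positive at $u=2$ and at $u=4$, so $u>4$. Consequently $\log u>4/3>u/(u-1)$, and

$$\frac K\tau\log(1+x_h^2)>\frac{\log u}u>\frac K{\tau-K}.$$

Divide (23) by $\tau$ and use $\log(1+z)>z/(1+z)$ in the first two terms. This gives

$$1>\frac L{\tau+L}+\frac M{\tau+M}+\frac{(D-2)K}{\tau-K}.$$

Since $\tau>K$, it follows that $\tau>\underline\tau_K$. ∎
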